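# LEARNING STACKELBERG POLICIES FROM CONSECUTIVE PREFERENCES: UNKNOWN LIPSCHITZ TRADE-OFFS ALLOW NEAR-√T REGRET EXACTLY UP TO SIX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regulator who steers self-interested agents can often measure several objectives without knowing how to combine them. It can, however, ask whether the latest outcome is better than the previous one. The existing Stackelberg guarantee for this feedback assumes a linear trade-off and followers who approach a unique equilibrium. We allow any trade-off among $m$ objectives in a known $\beta$-Hölder ball, and arbitrary follower responses to hidden states that are i.i.d. or arrive in random order. For a finite policy set $\Pi$ and Bradley–Terry comparisons, we prove that the minimax regret is $\tilde\Theta(\sqrt{|\Pi|T}+T^{1-3\beta/m})$. Thus preferences match numerical cost feedback, up to logarithms, exactly when $m\le6\beta$. This threshold holds already for i.i.d. states. It depends on each outcome being compared with both its predecessor and its successor. With disjoint duels it drops to $4\beta$, and with comparisons against the last $w$ outcomes it rises to $(4w+2)\beta$. Our algorithm estimates expected costs without fitting the trade-off function.

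## 1 INTRODUCTION

Taxes, tolls and subsidies are chosen by a leader who anticipates the response of strategic followers. The resulting outcome is judged on several objectives, such as emissions and economic burden. These are often easy to measure and hard to combine into one cost.

Anonymous (2026), building on Maddux et al. (2025), showed that the leader can learn from the measured objectives and one preference bit comparing each outcome with the previous one. Their regret is $\tilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the information gain of a kernel on policies. The cost must be linear in the objectives, and the followers must solve a strongly monotone game with increasing accuracy. They name richer preferences and weaker lower-level assumptions as open directions.

Relaxing both assumptions creates a new difficulty. Private shocks, mixed equilibria and inexact solvers make outcomes random, so an outcome may never recur. A policy's win rate is then an average of sigmoids, which need not rank policies by expected cost (Siththaranjan et al., 2024). Dueling-bandit guarantees (Pásztor et al., 2024; Ben Yahmed et al., 2026) apply the sigmoid to a fixed utility for each action, so they do not cover this case. Inverting the sigmoid by repeatedly comparing one pair (Chayti et al., 2026) is also unavailable.

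The usual remedy is to learn the cost function, as in preference-based reinforcement learning (Wang et al., 2023; Li et al., 2023). For a $\beta$-Hölder function of $m$ variables, $n$ noisy observations give error $n^{-\beta/(2\beta+m)}$ (Stone, 1982). Acting on such an estimate corresponds to regret $T^{3/4}$ for two Lipschitz objectives. First-order debiasing, used for ranking scores by Frauen et al. (2026), squares this error and reaches the parametric rate when $m<2\beta$. In classical functional estimation, higher-order methods reach $m=4\beta$, and that threshold is sharp (Bickel & Ritov, 1988; Robins et al., 2008). This leads to our question:

*When the trade-off is nonparametric and the followers' responses are random, when are consecutive preferences as informative as the cost itself?*

Our contributions are as follows. They assume finitely many policies, Bradley–Terry feedback, and hidden states that are i.i.d. or in random order.

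- In Section 2, we formulate the problem without structural assumptions on the followers' game. We index feedback protocols by $q$, where each outcome enters at most $q-1$ comparisons.
- In Section 3, Theorem 3.4 gives regret $\tilde O(\sqrt{|\Pi|T}+T^{1-q\beta/m})$. If the expected cost has bounded kernel norm and $m\le2q\beta$, Corollary 3.5 retains the rate $\tilde O(\sqrt{\gamma_TT})$ of the linear theory.
- In Section 4, Theorem 4.1 shows that the threshold $m=2q\beta$ is exact for each protocol, even with i.i.d. states. For consecutive comparisons and disjoint duels, it matches the upper bound for all $m$ and $\beta$, using random-order states above the threshold.

For a fixed number of policies, the results are:

| Feedback | $q$ | Regret $\tilde O(\sqrt T)$ if and only if | Minimax regret above the threshold |
|---|---|---|---|
| Disjoint duels | 2 | $m\le4\beta$ | $\tilde\Theta(T^{1-2\beta/m})$ |
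| Consecutive comparisons | 3 | $m\le6\beta$ | $\tilde\Theta(T^{1-3\beta/m})$ |
| Last $w$ outcomes | $2w+1$ | $m\le(4w+2)\beta$ | $\tilde O(T^{1-(2w+1)\beta/m})$ |

With five or six Lipschitz objectives, consecutive comparisons attain near-$\sqrt T$ regret, while every algorithm using disjoint duels is polynomially worse.

Several ingredients have precedents. Win rates determine Bradley–Terry strengths (Zermelo, 1929; Simons & Yao, 1999), and $j$ coin flips reveal $j$ moments of a random bias (Tian et al., 2017). We also use local polynomial matching (Holzmann & Meister, 2024), Taylor expansions with independent pilot estimates (Koltchinskii & Li, 2023), polar forms (Ramshaw, 1989), and maximum-volume bases (Awerbuch & Kleinberg, 2008). The lower bounds use moment matching (Lepski et al., 1999; Wu & Yang, 2016). The new steps are an estimator with order-$q$ bias for arbitrary outcome laws, and hard instances that remain indistinguishable along an adaptively chosen chain of comparisons.

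**Notation:** Constants $c,C>0$ depend on $m,\beta,q$ and the Hölder radius $S$. For confidence level $\delta\in(0,1)$, let $L=\log(eT|\Pi|/\delta)$. The symbol $\Lambda$ denotes a factor $CL^C$ that may change between occurrences, and $\tilde O,\tilde\Theta$ hide such factors. We write $\mathrm s(u)=1/(1+e^{-u})$ and
$$r=\min\{1/2,\;q\beta/m\}.$$

## 2 PROBLEM SETUP

In round $t\le T$, the leader chooses $\pi^t$ from a finite set $\Pi$. The followers respond with $x(\pi^t,\omega^t)$, where $\omega^t$ is a hidden state. The state can contain private costs, an equilibrium selection, or the random seed of a solver. The response map is unknown and only needs to be measurable. The leader observes the objective vector
$$z^t=f(\pi^t,\omega^t):=\varphi\big(\pi^t,x(\pi^t,\omega^t)\big)\in[0,1]^m.$$

**Assumption 2.1 (States).** The states are either i.i.d. from an unknown law, or sampled uniformly without replacement from an unknown population of size at least $T$. We call the second case *random order*.

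### 2.1 Information structure and regularity

**Assumption 2.2 (Hölder trade-off).** The cost of outcome $z$ is $g(z)$ for an unknown function $g$. Let $\ell=\lceil\beta\rceil-1$. All derivatives of $g$ of orders $0,\dots,\ell$ are bounded by $S$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $S$. The leader knows $\beta,S>0$.

The case $\beta=1$ includes weighted maxima, piecewise linear penalties and all other bounded Lipschitz trade-offs.

**Assumption 2.3 (Feedback).** A comparison of rounds $t'<t$ favors round $t$ with probability $\mathrm s(g(z^{t'})-g(z^t))$, using fresh independent noise. One of the following protocols is in force.

- *Window $w\ge1$:* each pair with $t-t'\le w$ is compared once, and $q=2w+1$.
- *Disjoint duels:* each pair $(2i-1,2i)$ is compared once, and $q=2$.

Window $1$ is the consecutive protocol of Anonymous (2026).

### 2.2 Learning objective

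Let $J(\pi)=\mathbb E\,g(f(\pi,\omega^1))$ and
$$R^T=\sum_{t=1}^T\Big(J(\pi^t)-\min_{\pi\in\Pi}J(\pi)\Big).$$
A policy is *$\epsilon$-Stackelberg* for the given response map if its expected cost is within $\epsilon$ of the minimum. Minimax regret is the smallest worst-case value of $\mathbb ER^T$ under Assumptions 2.1–2.3.

The benchmark is the followers' actual behavior. Suppose that in each round they restart a solver whose expected distance from a unique equilibrium is at most $e_0$. If $\varphi$ is Lipschitz and $\beta\ge1$, our bounds also hold against the exact-equilibrium benchmark, with an additional term $O(Te_0)$.

## 3 LEARNING STACKELBERG POLICIES

The *score* of an outcome is its probability of losing to a reference policy. Cost is an unknown univariate function of score. We first estimate functions of individual scores with small bias, and then identify which function returns the cost.

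**Probes and scores.** A *probe* of $\pi$ occupies $q$ rounds. The leader plays $\pi$ in one test round and a reference policy $\pi_0$ in the other $q-1$ rounds, called flanks. The test round is the middle one, or the second one for duels, so it is compared with every flank.

A *batch* for a list $\pi_1,\dots,\pi_n$ probes each entry once and then probes $\pi_0$ itself $n$ times. Denote the test outcomes by $z_1,\dots,z_{2n}$. Let $Y_{i,l}=1$ if $z_i$ loses to its $l$-th flank, and $Y_{i,l}=0$ otherwise.

Let $\mathcal M$ be the set of probability measures on $[-S,S]$. For $\mu\in\mathcal M$, define
$$\Gamma_\mu(u)=\int\mathrm s(u-u')\,\mu(du'),\qquad I=[\mathrm s(-2S),\mathrm s(2S)].$$
Then $\Gamma_\mu([-S,S])\subseteq I$ and $\Gamma_\mu^{-1}(I)\subseteq[-3S,3S]$. If the flank costs are i.i.d. with law $\mu$, then, given the test outcomes, the bits $Y_{i,l}$ are independent with means
$$p_i=\Gamma_\mu(g(z_i)).$$
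Let $\mathcal F$ consist of the following functions on $I$:
$$\Gamma_\nu^{-1}\quad\text{and}\quad F_{\nu,u}(p)=\mathrm s\big(u-\Gamma_\nu^{-1}(p)\big),\qquad \nu\in\mathcal M,\ |u|\le3S.$$

**Local estimates.** Lemma A.1 assigns to each $F\in\mathcal F$ a polynomial approximation $P$ of degree at most $d=O(L)$. Let $d'$ be a sufficiently large constant multiple of $d$. Let $\psi(z)\in\mathbb R^D$ list the monomials of degree at most $\ell$.

For each level $j=0,\dots,j_*=\lceil(\log_2n)/m\rceil$, partition $[0,1]^m$ into cubes of side $2^{-j}$. Within each cube, split the test indices into successive *layers*. A layer is a set of remaining indices whose vectors $\psi(z_i)$ form a maximum-volume basis for the span of all remaining vectors. It has at most $D$ elements. By Cramer's rule, every later vector is a combination of this basis with coefficients in $[-1,1]$.

An index is *served* at level $j$ if at least $dd'$ layers precede its own. Let $h_i=2^{-j}$ for the finest level at which $i$ is served. For each of the $dd'$ immediately preceding layers at that level, write
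$$\psi(z_i)=\sum_k\alpha_k\psi(z_k),\qquad\text{and form}\quad\sum_k\alpha_kY_{k,1}.$$
Average these values in $d$ disjoint groups of size $d'$ to obtain $W_1,\dots,W_d$. Define the polynomial
$$Q(y)=\sum_{j=0}^{q-1}\frac{P^{(j)}(y)}{j!}\prod_{l=1}^j(Y_{i,l}-y).\tag{1}$$
Its *polar form* $Q[y_1,\dots,y_d]$ is the unique symmetric function, affine in each argument, with $Q[y,\dots,y]=Q(y)$. Set
$$\hat F_i=Q[W_1,\dots,W_d],$$
clipped to a constant range specified in Appendix B.1. If $i$ is never served, set $h_i=1$ and $\hat F_i=0$.

**Calibration.** Write $\bar F=n^{-1}\sum_{i>n}\hat F_i$. Choose $\hat\nu\in\mathcal M$ to minimize, up to $1/T$,
$$\hat{\mathcal D}(\nu)=\sup_{|u|\le3S}\big|\bar F_{\nu,u}-\Gamma_\nu(u)\big|.$$
With $F=\Gamma_{\hat\nu}^{-1}$, the batch returns $\hat c_i=\hat F_i-\bar F$ for $i\le n$. Lemma 3.3 supplies computable bias bounds $b_i$ and a confidence factor $\lambda$.

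**Algorithm 1: Elimination with calibrated scores**

Start with $\mathcal A=\Pi$. For $\epsilon=1,\frac12,\frac14,\dots$, run the following phase, stopping when $T$ rounds have elapsed.

1. Choose any $\pi_0\in\mathcal A$. Set $\mathcal U=\mathcal A$ and $N=\lceil4\lambda^2/\epsilon^2\rceil$.
2. Run a batch whose list contains $N$ copies of each policy in $\mathcal U$.
3. For each $\pi\in\mathcal U$ whose average $b_i$ is at most $\epsilon/2$, record its average $\hat c_i$ as $\hat J(\pi)$ and remove it from $\mathcal U$.
4. If $\mathcal U\ne\emptyset$, double $N$ and return to step 2.
5. Keep in $\mathcal A$ the policies with $\hat J(\pi)\le\min_{\mathcal A}\hat J+2\epsilon$.

### 3.1 Regret analysis

The analysis uses three lemmas. The first bounds the local bias: neighbors predict a score with bias $O(h_i^\beta)$, and the outcome's own bits cancel the first $q-1$ orders of this error. The second shows that calibration is stable, and the third combines the two. Proofs are in Appendix B.

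**Lemma 3.1 (Local estimates).** *For any test outcomes, the estimates $\hat F_i$ are bounded by $C$ and satisfy the following.*

1. *We have $\sum_ih_i^{2q\beta}\le\Lambda n^{1-2r}$.*
2. *Each estimate reads at most $\Lambda$ bits, and each bit is read for at most $\Lambda$ indices. This pattern depends only on the test outcomes.*
3. *If the bits are independent with means $p_i=\Gamma_\mu(g(z_i))$ for some $\mu\in\mathcal M$, then*
$$|\mathbb E\hat F_i-F(p_i)|\le Ch_i^{q\beta}+2/T.$$

**Lemma 3.2 (Scores determine costs).** *For $\mu,\nu\in\mathcal M$, let*
$$\mathcal D_\mu(\nu)=\sup_{|u|\le3S}\Big|\int F_{\nu,u}\circ\Gamma_\mu\,d\mu-\Gamma_\nu(u)\Big|.$$
*Then $\mathcal D_\mu(\mu)=0$, and for some $u_0\in\mathbb R$,*
$$\sup_I|\Gamma_\nu^{-1}-\Gamma_\mu^{-1}-u_0|\le\mathcal D_\mu(\nu)/\mathrm s'(6S).$$

**Lemma 3.3 (Batch confidence).** *Under Assumptions 2.1–2.3, there is a known $\lambda=\tilde O(1)$ such that each completed batch yields computable $b_i\ge0$ with $\|b\|_2\le\lambda n^{1/2-r}$. For any $v\in\mathbb R^n$ chosen before the batch, the inequality*
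$$\Big|\sum_{i\le n}v_i\big(\hat c_i-J(\pi_i)+J(\pi_0)\big)\Big|\le\sum_{i\le n}|v_i|b_i+\lambda\|v\|_2\tag{2}$$
*fails with probability at most $\delta/(T|\Pi|)$.*

**Theorem 3.4 (Regret bound).** *Under Assumptions 2.1–2.3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R^T=\tilde O\Big(\sqrt{|\Pi|T}+T^{1-q\beta/m}\Big).$$
*On the same event, for each $\epsilon\in(0,1)$, all active policies are $\epsilon$-Stackelberg once $\tilde O(|\Pi|\epsilon^{-2}+\epsilon^{-m/(q\beta)})$ rounds have elapsed.*

The first term is the usual cost of searching over policies. The second is the cost of the unknown trade-off, and it depends on $|\Pi|$ only through logarithms. The same batches can exploit regularity across policies.

**Corollary 3.5 (Kernelized policies).** *Suppose additionally that $\|J\|_k\le B$, for a known $B$ and a known kernel with $k(\pi,\pi)\le1$. Let $\gamma_T$ be the maximum of $\frac12\log\det(\mathrm{Id}+K)$ over Gram matrices $K$ of lists of $T$ policies. There is an algorithm that, with probability at least $1-\delta$, satisfies*
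$$R^T=\tilde O\Big((1+B)\sqrt{1+\gamma_T}\,\big(\sqrt T+T^{1-q\beta/m}\big)\Big).$$

Since this bound is polylogarithmic in $|\Pi|$, it extends by discretization to compact finite-dimensional policy sets on which $J$ is Lipschitz.

## 4 LOWER BOUNDS

Algorithm 1 discards comparisons between different probes. A different algorithm could try to extract more from correlations along the whole chain. The next theorem limits what it could gain.

**Theorem 4.1 (Lower bounds).** *Let $2\le|\Pi|\le T$ and let $T$ be large. For every algorithm and each case below, some instance satisfying Assumptions 2.1–2.3 has at least the stated expected regret.*

*(a) For every protocol, with i.i.d. states: $c\sqrt{|\Pi|T}$.*

*(b) For $q\in\{2,3\}$ and $m>2q\beta$, with random-order states: $cT^{1-q\beta/m}$.*

*(c) For $q\in\{2,3\}$ and $m>2q\beta$, with i.i.d. states: $T^{m/(m+2q\beta)-o(1)}$.*

*(d) For every window protocol and $m>2q\beta$, with i.i.d. states: $T^{1-q\max\{\beta/m,\,1/(2q+4)\}-o(1)}$.*

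The instances use one follower who exactly maximizes a strongly concave quadratic with a private shock. For consecutive comparisons, the key is a skewed two-point cost law. It produces exactly the same feedback law as its reflection, although their means have opposite signs (Lemma C.1).

Combining Theorem 4.1 with Theorem 3.4 at $\delta=1/T$ gives the main conclusions.

**Corollary 4.2 (Minimax rates and threshold).** *For $q\in\{2,3\}$ and $2\le|\Pi|\le T$, the minimax regret is*
$$\tilde\Theta\big(\sqrt{|\Pi|T}+T^{1-q\beta/m}\big).$$
*Now restrict to i.i.d. states and fix $|\Pi|\ge2$. For every protocol, the minimax regret is $T^{1/2+o(1)}$ if and only if $m\le2q\beta$. For consecutive comparisons and $6\beta<m\le10\beta$, it is $T^{1-3\beta/m+o(1)}$.*

## 5 CONCLUSION

An unknown Lipschitz trade-off among at most six objectives does not change the leader's regret exponent, and a seventh objective does. The threshold comes from using every outcome in two comparisons. For any fixed number of objectives, a sufficiently long constant window restores near-$\sqrt T$ regret.

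The exact exponent for consecutive comparisons with i.i.d. states remains open for $m>10\beta$. Our model excludes followers whose responses depend on earlier rounds. The guarantees are statistical: we do not claim that calibration is computationally efficient, and the constants and logarithmic powers are not optimized.

## A AUXILIARY RESULTS

**Lemma A.1 (Polynomial net).** *There are a constant $\rho\in(0,1)$, an integer $d$ with $\max\{q,L\}\le d\le CL$, and a set $\mathcal P$ of real polynomials of degree at most $d$ with $\log|\mathcal P|\le CL^2$, such that:*

- *each $P\in\mathcal P$ is bounded by $C$ within complex distance $2\rho$ of $I$;*
- *each $F\in\mathcal F$ is uniformly within $1/T$ on $I$ of some $P\in\mathcal P$.*

*Proof.* On the strip $|\operatorname{Im}u|\le\pi/2$, the sigmoid is holomorphic and bounded by $1$. The same holds for $\Gamma_\nu$. Hence $|\Gamma_\nu''|\le C$ on $|\operatorname{Im}u|\le1$, while $\Gamma_\nu'\ge\mathrm s'(4S)$ on $[-3S,3S]$.

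The inverse function theorem therefore extends $\Gamma_\nu^{-1}$ to a disc of fixed radius around each $p\in I$, with values within distance $1$ of $\Gamma_\nu^{-1}(p)$. These extensions agree on overlaps because they agree on real intervals. Thus all $F\in\mathcal F$ are holomorphic and uniformly bounded in a common Bernstein ellipse around $I$, with some parameter $\varrho>1$.

The $j$-th Chebyshev coefficient of such a function is at most $C\varrho^{-j}$ in absolute value (Trefethen, 2013, Theorem 8.1). Truncation at degree $O(L)$ gives error at most $1/(2T)$ on $I$ and a uniform bound on a smaller ellipse. Rounding the coefficients to multiples of $e^{-Cd}$ gives the required net. □

The next lemma is a standard form of the bounded-differences inequality.

**Lemma A.2 (Bounded differences).** *Sample states i.i.d. or without replacement, and attach an independent uniform variable to each. Suppose that changing the $j$-th pair changes a function $H$ by at most $c_j$. Then*
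$$\mathbb P(|H-\mathbb EH|\ge x)\le2\exp\Big(-x^2\big/\,2\textstyle\sum_jc_j^2\Big).$$

*Proof.* Reveal the pairs in decreasing order of $c_j$. For two values of the current pair, a swap couples the remaining samples so that at most one later pair differs. The corresponding martingale increment therefore has conditional range at most $2c_j$. Apply the Azuma–Hoeffding inequality. □

## B REGRET ANALYSIS: PROOFS

### B.1 Proof of Lemma 3.1

At most $Ddd'2^{jm}$ indices are unserved at level $j$. If $h_i=2^{-j}$ with $j<j_*$, then $i$ is unserved at level $j+1$. Hence
$$\sum_ih_i^{2q\beta}\le2n\,2^{-2q\beta j_*}+Ddd'\sum_{j<j_*}2^{(j+1)m-2q\beta j}\le\Lambda n^{1-2r}.$$
Each estimate reads at most $Ddd'+q$ bits. A bit is read for its own index and for at most $Ddd'$ others per level. This proves the first two claims.

By Cauchy's estimates, there is a constant $C_1$ such that $|Q|\le C_1$ within distance $\rho$ of $I$, for all $P\in\mathcal P$ and all bits. We clip the estimates to $[-2C_1,2C_1]$. The polar form has the expansion
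$$Q[y_1,\dots,y_d]=\sum_{j=0}^d\frac{Q^{(j)}(p_i)}{j!}\binom dj^{-1}\sum_{|E|=j}\;\prod_{k\in E}(y_k-p_i),\tag{3}$$
where $E$ ranges over subsets of $\{1,\dots,d\}$. Indeed, the right side is symmetric, is affine in each argument, and equals $Q$ on the diagonal. Moreover, $|Q^{(j)}(p_i)|/j!\le C_1\rho^{-j}$.

The function $\Gamma_\mu\circ g$ has $\beta$-Hölder norm at most $C$. Each layer reproduces its Taylor polynomial at $z_i$ exactly, using at most $D$ coefficients in $[-1,1]$. Therefore
$$|W_k|\le D,\qquad|\mathbb EW_k-p_i|\le C_0h_i^\beta.$$
If $i$ is never served or $C_0h_i^\beta>\rho/4$, the third claim follows from boundedness. Assume otherwise.

By Hoeffding's inequality, all $W_k$ are within $\rho/2$ of $p_i$, except with probability $2de^{-cd'}$. On this event, (3) is at most $2C_1$ in absolute value, so no clipping occurs. In all cases it is at most $e^{Cd}$. For $d'/d$ large enough, clipping thus changes the expectation by at most $1/T$.

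The $W_k$ are independent of each other and of the bits in (1). The unclipped estimate consequently has mean $Q_0[\mathbb EW_1,\dots,\mathbb EW_d]$, where
$$Q_0(y)=\mathbb EQ(y)=\sum_{j<q}\frac{P^{(j)}(y)}{j!}(p_i-y)^j.$$
Now $Q_0(p_i)=P(p_i)$, and differentiation telescopes to
$$Q_0'(y)=\frac{P^{(q)}(y)(p_i-y)^{q-1}}{(q-1)!}.$$
So terms $1,\dots,q-1$ vanish in the expansion (3) of $Q_0$. The terms with $j\ge q$ sum to at most $C_1\sum_{j\ge q}(C_0h_i^\beta/\rho)^j\le Ch_i^{q\beta}$. Finally, $|P(p_i)-F(p_i)|\le1/T$. □

### B.2 Proof of Lemma 3.2

The identity $\mathcal D_\mu(\mu)=0$ follows from the definitions. Let $\sigma$ be the image of $\mu$ under $\Gamma_\mu$, and let $\Delta=\Gamma_\nu^{-1}-\Gamma_\mu^{-1}$. For $p\in I$, take $u=\Gamma_\nu^{-1}(p)$ in the definition of $\mathcal D_\mu(\nu)$. Since $p=\Gamma_\mu(\Gamma_\mu^{-1}(p))$, we get
$$\Big|\int\Big[\mathrm s\big(\Gamma_\nu^{-1}(p)-\Gamma_\nu^{-1}(p')\big)-\mathrm s\big(\Gamma_\mu^{-1}(p)-\Gamma_\mu^{-1}(p')\big)\Big]\sigma(dp')\Big|\le\mathcal D_\mu(\nu).$$
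If $p$ maximizes $\Delta$ on $I$, the integrand is at least $\mathrm s'(6S)(\Delta(p)-\Delta(p'))$. Hence
$$\max_I\Delta-\int\Delta\,d\sigma\le\mathcal D_\mu(\nu)/\mathrm s'(6S).$$
The same argument at a minimizer gives the other bound. Take $u_0=\int\Delta\,d\sigma$. □

### B.3 Proof of Lemma 3.3

We use Lemma A.2 a bounded number of times, each time with a union bound over at most $e^{CL^2}$ statistics. Enlarging $\Lambda$ makes the total failure probability at most $\delta/(T|\Pi|)$.

*Remaining states.* Let $J_t(\pi)$ be the expected cost in round $t+1$ given the first $t$ states. For i.i.d. states, $J_t=J$. In random order, the unused states form a uniform sample of size at least $T-t$. Thus $|J_t(\pi)-J(\pi)|\le\Lambda/\sqrt{T-t}$ simultaneously for all $t<T$ and $\pi$. If a completed batch starts after round $t$, this error is at most $\Lambda/\sqrt n$.

Condition on the past, including its states. Let $\mu$ be the reference cost law. In random order, take this law over the states that remain after also removing the batch's test states.

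Both $\mu$ and the empirical law of $g(z_{n+1}),\dots,g(z_{2n})$ are within Wasserstein-1 distance $\Lambda/\sqrt n$ of the reference cost law at the start of the batch. Indeed, each is either that law or the empirical law of a uniform sample of size at least $n$. Apply Lemma A.2 to its distribution function on a grid of $T$ points, and integrate.

*Local errors.* Condition further on the test states. With independent flanks, Lemma 3.1 applies. In random order, the at most $\Lambda$ flanks read by one estimate have a joint law within total variation $\Lambda/n$ of independent draws. This adds at most $\Lambda/n$ to its bias.

Fix weights $v\in\mathbb R^{2n}$. Changing flank $j$ changes $\sum_iv_i\hat F_i$ by at most $c_j=C\sum_{i\text{ reads }j}|v_i|$. Lemma 3.1 and Cauchy–Schwarz give $\sum_jc_j^2\le\Lambda\|v\|_2^2$. A union bound over $\mathcal P$ yields, simultaneously for all $F\in\mathcal F$,
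$$\Big|\sum_iv_i\big(\hat F_i-F(p_i)\big)\Big|\le\sum_i|v_i|\big(Ch_i^{q\beta}+\Lambda/n\big)+\Lambda\|v\|_2.\tag{4}$$
We apply this to the weights in the lemma and to uniform weights on $i>n$.

*Calibration.* The functions $F\circ\Gamma_\mu$ are uniformly Lipschitz on $[-S,S]$. Combining (4), the Wasserstein bound and the first claim of Lemma 3.1 gives
$$\sup_{F\in\mathcal F}\Big|\bar F-\int F\circ\Gamma_\mu\,d\mu\Big|\le\eta:=\Lambda n^{-r}.$$
Thus $|\hat{\mathcal D}-\mathcal D_\mu|\le\eta$ on $\mathcal M$, and $\mathcal D_\mu(\hat\nu)\le3\eta$.

For $F=\Gamma_{\hat\nu}^{-1}$, Lemma 3.2 now gives a number $u_0$ with
$$|F(p_i)-g(z_i)-u_0|\le\Lambda n^{-r},\qquad|\bar F-J(\pi_0)-u_0|\le\Lambda n^{-r}.$$
Finally, Lemma A.2 applied to the test states gives $|\sum_{i\le n}v_i(g(z_i)-J_t(\pi_i))|\le\Lambda\|v\|_2$. Together with (4), these bounds prove (2) for $b_i=\Lambda(h_i^{q\beta}+n^{-r})$. Lemma 3.1 bounds $\|b\|_2$. □

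### B.4 Proof of Theorem 3.4

There are at most $T|\Pi|$ pairs of a batch and a policy. With probability at least $1-\delta$, inequality (2) holds for all the corresponding averages. Each recorded estimate then differs from $J(\pi)-J(\pi_0)$ by at most $\epsilon/2+\lambda/\sqrt N\le\epsilon$.

An optimal policy is therefore never eliminated, and survivors have gap at most $4\epsilon$. Every policy played in phase $\epsilon$, including the reference, has gap at most $C\epsilon$.

Consider a batch with $n$ entries. Each policy that remains in $\mathcal U$ contributes more than $N\epsilon/2$ to $\|b\|_1\le\lambda n^{1-r}$. The next batch thus has at most $4\lambda n^{1-r}/\epsilon$ entries. By induction, every batch in the phase satisfies
$$n\le\max\Big\{|\Pi|\lceil4\lambda^2/\epsilon^2\rceil,\;(4\lambda/\epsilon)^{1/r}\Big\}.$$
Since $N$ doubles, there are at most $O(\log T)$ batches in the phase. It therefore lasts at most $\Lambda(|\Pi|\epsilon^{-2}+\epsilon^{-1/r})$ rounds. Summing these lengths proves the second claim.

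For any $\epsilon_0>0$, separate the phases with $\epsilon\ge\epsilon_0$ from the others to obtain
$$R^T\le C\epsilon_0T+\Lambda\big(|\Pi|/\epsilon_0+\epsilon_0^{1-1/r}\big).$$
Take $\epsilon_0=\max\{\sqrt{|\Pi|/T},T^{-r}\}$. □

### B.5 Proof of Corollary 3.5

We use the batched maximum-variance design of Li & Scarlett (2022) with kernel $k'=1+k$. Note that $\|J-J(\pi_0)\|_{k'}\le B+S$. For a list with Gram matrix $K'$ and kernel vector $\mathbf k'(\pi)$, put
$$v(\pi)=(K'+\mathrm{Id})^{-1}\mathbf k'(\pi),\qquad\sigma_n^2(\pi)=k'(\pi,\pi)-\mathbf k'(\pi)^\top v(\pi).$$

For $n=1,2,4,\dots$, choose an active reference. Build a fresh list by successively maximizing $\sigma_{i-1}$ over active policies, and run its batch. Monotonicity of the variances gives
$$\max_{\mathcal A}\sigma_n^2\le\frac1n\sum_i\sigma_{i-1}^2(\pi_i)\le\frac Cn\log\det(\mathrm{Id}+K')\le\frac{C(\gamma_T+L)}n.$$
The last step uses that $K'-K$ is the all-ones matrix. Direct expansion gives
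$$\Big\|k'(\pi,\cdot)-\sum_iv_i(\pi)k'(\pi_i,\cdot)\Big\|_{k'}^2+\|v(\pi)\|_2^2=\sigma_n^2(\pi).$$
By (2) and a union bound, $\sum_iv_i(\pi)\hat c_i$ estimates $J(\pi)-J(\pi_0)$ within
$$(B+S+\lambda+\|b\|_2)\,\sigma_n(\pi)\le\epsilon_n:=\Lambda(1+B)\sqrt{1+\gamma_T}\,n^{-r}$$
for all batches and active policies, with probability at least $1-\delta$.

Keep the policies within $2\epsilon_n$ of the smallest estimate. An optimum survives, and the next batch incurs regret at most $Cn\epsilon_n$. Summing over $n$ proves the claim. □

## C LOWER BOUNDS: PROOFS

For part (a), use a known $g$ and two outcomes whose costs differ by a constant. Let the state specify which outcome each policy produces. The leader can simulate all comparisons itself, so this is a Bernoulli bandit. Its minimax regret is at least $c\sqrt{|\Pi|T}$ (Auer et al., 2002).

In the rest of this appendix, $\Lambda$ is polylogarithmic in $T$, and constants may depend on auxiliary exponents.

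### C.1 Hard instances

Take states $0,\dots,M$ and points $\zeta_0,\dots,\zeta_M\in[0,1]^m$ at pairwise distance at least $cM^{-1/m}$. For $\pi\in\{0,1\}$, the follower maximizes $-\|x-\zeta_{\pi\omega}\|^2$, and $\varphi(\pi,x)=x$. Policy $0$ thus produces $\zeta_0$, and policy $1$ produces $\zeta_\omega$. Any further policies duplicate policy $1$.

Set $g(\zeta_0)=0$ and $\xi_j=\tanh(g(\zeta_j)/2)$. An outcome with value $\xi$ loses to one with value $\xi'$ with probability $(1+A(\xi,\xi'))/2$, where
$$A(\xi,\xi')=\frac{\xi-\xi'}{1-\xi\xi'}.$$

Our priors perturb a smooth base function $g_0$ of Hölder norm at most $S/2$, changing each $\xi_j$ by at most $2a$. Smooth bumps with disjoint supports realize these values within Assumption 2.2 whenever
$$a\le cM^{-\beta/m}.\tag{5}$$

For $q\in\{2,3\}$, define priors $\mathbb P_+$ and $\mathbb P_-$ with independent $\xi_1,\dots,\xi_M$.

- **For $q=3$,** take $g_0=0$. Under $\mathbb P_+$, let $\xi_j=2a$ with probability $1/3$ and $\xi_j=-a$ otherwise. Under $\mathbb P_-$, reverse the signs. The mean cost is $\pm\frac23(\operatorname{artanh}2a-2\operatorname{artanh}a)=\pm\Theta(a^3)$.
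- **For $q=2$,** take $M$ even and put half of the points in each of two separated boxes. Choose $g_0$ so that their base values are $\xi^\circ$ and $-\xi^\circ$, for a small constant $\xi^\circ>0$. Under $\mathbb P_+$, add independent fair perturbations $\pm a$ in the positive box only. Under $\mathbb P_-$, do so in the negative box only. Since $\operatorname{artanh}''(\xi^\circ)>0$, the mean cost over both boxes is $\pm\Theta(a^2)$.

In every application, $M\ge T$, $a\to0$ and $a^q\ge cT^{-1/2}$. The average cost has prior standard deviation $O(a/\sqrt M)=o(a^q)$. Chebyshev's inequality gives
$$\mathbb P_\pm\big(\pm J(1)\ge ca^q\big)=1-o(1).\tag{6}$$

It suffices to show that the two transcript laws have total variation distance $o(1)$. Under one of the priors, the leader then plays the wrong policy at least $T/2$ times with probability at least $1/2-o(1)$. By (6), some instance has expected regret at least $cTa^q$. We may reveal all states in advance, since this only helps the leader.

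**Lemma C.1 (Exact indistinguishability).** *For $q\in\{2,3\}$, suppose that no nonzero state occurs twice. For every fixed action sequence, the comparison bits have the same law under both priors.*

*Proof.* Let $q=3$. If either compared outcome is $\zeta_0$, then $A(\xi,\xi')=\xi-\xi'$. Otherwise, the two values are equal or have product $-2a^2$. In both of these cases,
$$A(\xi,\xi')=\frac{\xi-\xi'}{1+2a^2}.$$
Each outcome enters at most two comparisons. The likelihood is therefore the same polynomial under both priors, with degree at most two in each $\xi_j$. Both priors have $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=2a^2$, so its expectations agree.

Let $q=2$. Different duels are independent. A duel against $\zeta_0$ depends only on $\mathbb E\xi_j$, which agrees under the two priors. A duel within one box is fair by symmetry. For a duel across boxes, the map $(\xi,\xi')\mapsto(-\xi',-\xi)$ exchanges the priors and preserves $A$. □

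### C.2 Proof of Theorem 4.1(b)

Take an even $M\in\{T,T+1\}$, the population $\{1,\dots,M\}$, and $a=cM^{-\beta/m}$. No state repeats. The probability of an adaptive transcript is its likelihood for the realized action sequence, multiplied by the leader's action probabilities. The latter do not depend on the prior. Lemma C.1 therefore makes the transcript laws identical, and the regret is at least $cTa^q\ge c'T^{1-q\beta/m}$. □

### C.3 Repeated states

For i.i.d. states we must control repetitions. Fix $\varepsilon>0$, and suppose that $M\ge T^{1+\varepsilon}$ and $a\le T^{-\varepsilon}$. Suppose that state $0$ has probability in $[c,1-c]$ and each other state has probability at most $C/M$.

Link two rounds with nonzero states if they are at most $q$ apart or have the same state. Each comparison touches at most one connected component, and different components involve disjoint variables $\xi_j$.

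**Lemma C.2 (Local testing bound).** *With probability $1-o(1)$, all components have $O(\log T)$ rounds. On this event, condition on information that includes the states and leaves the $\xi_j$ independent under both priors. Fix a component and a constant integer $k$.*

*Suppose that, for every action sequence and every assignment to a subset of the component's bits, the Taylor terms of degree below $k$ of their likelihood have the same mean under both priors. The expansion is taken at the base values. Then each bit of the component contributes at most $\Lambda a^{2k}$ to the conditional Kullback–Leibler divergence between transcripts.*

*Proof.* First use only the links between nearby rounds, and call the resulting components runs. Any $q$ consecutive zero states end a run. Hence all runs have length $O(\log T)$ with probability $1-o(1)$.

Condition on the positions of the zeros. By a union bound over spanning trees, the probability that repeated states connect some $j$ runs is at most
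$$C_jT^j(C\log^2T/M)^{j-1}.$$
This is $o(1)$ for a constant $j>1+1/\varepsilon$, which proves the first claim.

A component's likelihood $\Phi$ is a product of $O(\log T)$ smooth factors bounded away from zero. On the cube of radius $2a$ around the base values, $\Phi$ varies by a bounded factor, and its derivatives of order $k$ are at most $\Lambda\Phi$. Taylor's theorem gives
$$\mathbb E_+\Phi/\mathbb E_-\Phi=1+O(\Lambda a^k).$$

Given the transcript so far, the next bit's probability is a ratio of two such expectations, because other components and the leader's action probabilities cancel. Its values under the two priors thus differ by $O(\Lambda a^k)$. They are bounded away from $0$ and $1$, so their Bernoulli divergence is at most $\Lambda a^{2k}$. □

### C.4 Proof of Theorem 4.1(c)

Use the priors of Appendix C.1. Give state $0$ probability $1/2$ and make the other states equally likely. Choose an even $M\asymp T^{2m/(m+2q\beta)}$ and $a=T^{-\theta}$, where
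$$\frac{2\beta}{m+2q\beta}<\theta<\frac1{2q}.$$
Since $m>2q\beta$, this interval is nonempty. Condition (5) and the conditions of Appendix C.3 hold.

Components without a repeated state contribute no divergence, by Lemma C.1. For the other components, the priors match all moments of order below $q$, so Lemma C.2 applies with $k=q$.

The expected number of pairs of rounds sharing a nonzero state is at most $T^2/M$. On the event of Lemma C.2, the expected conditional divergence is therefore at most $\Lambda T^2a^{2q}/M=o(1)$. Pinsker's inequality gives total variation $o(1)$, and hence regret at least $cT^{1-q\theta}$. Let $\theta$ decrease to its lower endpoint. □

### C.5 Proof of Theorem 4.1(d)

Here $q\ge3$ is odd. We also hide the state probabilities, so that repeated states have identical cost laws under both priors. Fix
$$\max\Big\{\frac\beta m,\frac1{2q+4}\Big\}<\theta<\frac1{2q},$$
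and choose $\varepsilon\in(0,\theta)$ with $\beta(1+\varepsilon)/m<\theta$. Put
$$a=T^{-\theta},\qquad M=\lceil T^{1+\varepsilon}\rceil,\qquad\tau=T/M,\qquad H=\lceil2/\varepsilon\rceil.$$
Then (5) holds for large $T$.

*Priors.* A Vandermonde system gives numbers $\alpha_1,\dots,\alpha_H$ with
$$\sum_{l=1}^H\alpha_ll^i=\mathbb 1\{i=1\},\qquad i=1,\dots,H.$$
Set $\kappa_l=c\,e^{\tau l}\alpha_l$, with $c$ small enough that $|\kappa_l|\le1$. Then
$$\sum_l\kappa_ll=c+o(1),\qquad\sum_l\kappa_ll^ie^{-\tau l}=0\quad(2\le i\le H).\tag{7}$$

Give each state $j\ge1$ an independent uniform weight $l_j\in\{1,\dots,H\}$, and give state $0$ weight $l_0=M$. State probabilities are proportional to these weights.

Take $g_0=0$. Given the weights, let the variables $\xi_j/a$ be independent with densities
$$\tfrac12\big(1\pm\kappa_{l_j}\mathrm{Le}_q(u)\big),\qquad u\in[-1,1],$$
where $\mathrm{Le}_q$ is the Legendre polynomial of degree $q$. It is bounded by $1$ and orthogonal to all lower degrees. Since $q$ is odd,
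$$\mathbb E_\pm[g(\zeta_j)\mid l_j]=\pm\kappa_{l_j}\int_{-1}^1\operatorname{artanh}(au)\,\mathrm{Le}_q(u)\,du,$$
and the integral is positive and of order $a^q$. The first identity in (7), together with Chebyshev's inequality for $M^{-1}\sum_{j\ge1}l_jg(\zeta_j)$, proves (6).

*Revealed information.* Draw independent counts $N_j\sim\mathrm{Poisson}(\tau l_j)$, and arrange the resulting states in uniform random order. The total count has mean at least $2T$, so it is at least $T$ with probability $1-o(1)$. Given the weights and this event, the first $T$ states have the required i.i.d. law.

Reveal the counts and the order. They have the same law under both priors. Moreover,
$$\mathbb P\Big(\max_{j\ge1}N_j>H\Big)\le M(\tau H)^{H+1}=o(1).$$

Given the revealed information, the $\xi_j$ remain independent. They have mean zero, and their moments of order below $q$ agree under the two priors. By Bayes' rule and the second identity in (7), their entire laws agree whenever $2\le N_j\le H$.

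*Divergence.* Consider a Taylor monomial of degree at most $q+1$ in a component's likelihood. Its means can differ only if a variable $\xi_j$ with $N_j=1$ has exponent at least $q$. The monomial must then be $\xi_j^q$, $\xi_j^{q+1}$, or $\xi_j^q\xi_i$ with $i\ne j$.

The last has mean zero. The first two have coefficient zero. Indeed, state $j$ enters at most $q-1$ comparisons and $A(\xi_j,0)=\xi_j$, so setting all other variables to zero leaves a polynomial of degree at most $q-1$.

Lemma C.2 therefore applies with $k=q+2$. Outside an event of probability $o(1)$, the conditional divergence is at most $\Lambda Ta^{2q+4}=o(1)$. The regret is at least $cT^{1-q\theta}$, and letting $\theta$ decrease to its lower endpoint completes the proof. □
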